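# Continuous and Lipschitz Multiplier Functions in Partly Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zlobec characterized global optimality in partly convex programs by a saddle point whose multiplier is a function of the frozen variables. His theorem assumes "cooperation" of the tested point, and the multiplier function may be discontinuous. We prove that, for every partly convex program and almost every right-hand side, the characterization holds without cooperation and with the ordinary Lagrangian. The multiplier function can then be chosen continuous wherever the frozen program has a nonempty bounded set of solutions. It can be chosen locally Lipschitz there if the data are polynomial, or sufficiently smooth and level-bounded. A cubic example shows that "Lipschitz" cannot be replaced by "differentiable". For a prescribed right-hand side we give necessary and sufficient conditions for such continuous and, with $C^2$ data, Lipschitz multiplier functions to exist.

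**Mathematics Subject Classifications (2020).** 90C26, 90C31, 90C46.

**Key words:** Global optimum, saddle point, partly convex program, multiplier function, Lipschitz selection.

## 1. Introduction

We study the program

$$(P)\qquad \text{Min } f(z)\quad\text{s.t.}\quad f^i(z)\le 0,\quad i\in\mathcal P=\{1,\dots,m\},$$

where $z=(x,\theta)\in R^n\times R^p$, $n,p\ge1$ and $N=n+p$. The *data* $f,f^1,\dots,f^m$ are always assumed to be continuous, and convex in $x$ for each $\theta$. Following Zlobec [15], we call $(P)$ a *partly convex program* (PCP) and write $(P,\theta)$ for the convex program obtained by freezing $\theta$. Put $g=(f^1,\dots,f^m)$, and let $(P_b)$ be the program with the constraints $g(z)\le b$. The data are *level-bounded* if $\max\{f,f^1,\dots,f^m\}\to\infty$ as $|z|\to\infty$.

Theorem 3.1 of [15] characterizes a global minimum by a saddle point with a multiplier function $\tilde u(\theta)$. That theorem has three limitations. Its cooperation hypothesis can fail on an open set of right-hand sides, even for linear minimization over a disc. Some constraints are kept outside the Lagrangian. Finally, it asserts no regularity of $\tilde u$, and an example in [15] shows that $\tilde u$ may have to be discontinuous.

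Our main result, Theorem 5.1, addresses all three for almost every $b$. Global optimality in $(P_b)$ is then equivalent to a saddle point of the ordinary Lagrangian, with $x$ ranging over all of $R^n$. The multiplier function is continuous on an open set $\mathcal D$ containing every $\theta$ for which the frozen program has a nonempty bounded solution set. It is locally Lipschitz on $\mathcal D$ if the data are polynomial, or of class $C^N$ and level-bounded. For level-bounded data $\mathcal D=R^p$. Examples 5.2–5.4 show that these conclusions are sharp.

The exceptional right-hand sides cannot be dispensed with, so we also treat a prescribed $b$. Proposition 2.2 contains Zlobec's theorem under a weaker hypothesis. Theorem 4.4 says exactly when a continuous or (for $C^2$ data) locally Lipschitz multiplier function exists on $\mathcal D$. Corollary 4.5 turns the continuous case into a test on Karush–Kuhn–Tucker (KKT) multipliers. Section 6 obtains $C^\infty$ multiplier functions for smooth, compactly constrained programs when the objective is perturbed as well.

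Earlier continuity results for these multipliers rest on stability of the feasible set mapping; see [10], [15, Theorem 4.3] and the monograph [16]. We use the optimal value function of the whole nonconvex program instead. Its relation to multipliers is classical: Clarke [3] introduced calmness and observed that it holds almost everywhere, and Rockafellar [12] related quadratic lower estimates to augmented Lagrangians (see also [4]). We claim no novelty for the almost everywhere properties of that function.

Theorems 4.4 and 5.1 are, to our knowledge, new. The principal step removes the augmenting term while keeping the multiplier Lipschitz. It uses Glaeser's square root argument [9] and a choice of scale suggested by Fefferman and Phong [8]. Gluing local multipliers is analogous to Artstein's construction of feedback laws [1], and Example 5.2 was suggested by Petersen's example [11] in robust control.

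## 2. Multiplier Functions and Cooperation

Let $F(\theta)=\{x:g(x,\theta)\le0\}$ and $\mathcal F=\{\theta:F(\theta)\ne\emptyset\}$. Define

$$\mathcal D=\{\theta:\ \max\{f,f^1,\dots,f^m\}(x,\theta)\to\infty\text{ as }|x|\to\infty\}.$$

This set does not change when constants are added to the data. A convex function tends to infinity exactly when its values on some sphere all exceed its value at the centre. Hence $\mathcal D$ is open. Moreover, $\theta\in\mathcal F$ belongs to $\mathcal D$ if, and only if, the solution set of $(P,\theta)$ is nonempty and bounded.

Fix a feasible point $z^*=(x^*,\theta^*)$ and put

$$f^0=f-f(z^*),\qquad G=(f^0,f^1,\dots,f^m),\qquad L(z,u)=f(z)+u\cdot g(z).$$

DEFINITION 2.1. A *multiplier function* for $z^*$ on $\Theta\subset R^p$ is a map $\tilde u:\Theta\to R^m_+$ such that

$$f^0(x,\theta)+\tilde u(\theta)\cdot g(x,\theta)\ge0\qquad\text{for all }x\in R^n,\ \theta\in\Theta. \tag{2.1}$$

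If $\theta^*\in\Theta$, then (2.1) gives $\tilde u(\theta^*)\cdot g(z^*)=0$. Thus (2.1) is equivalent to the saddle-point inequalities

$$L(z^*,u)\le L(z^*,\tilde u(\theta^*))\le L(z,\tilde u(\theta)),\qquad z\in R^n\times\Theta,\ u\in R^m_+. \tag{2.2}$$

If $\Theta\supset\mathcal F$, they imply that $z^*$ is a global minimum. For $(P_b)$ all these notions are used with $g-b$ in place of $g$.

We recall the result of [15]. Let $\mathcal P^=(\theta)$ index the constraints that vanish on all of $F(\theta)$, and let

$$F^=_*(\theta)=\{x:f^i(x,\theta)\le0,\ i\in\mathcal P^=(\theta^*)\}.$$

The point $z^*$ is *globally cooperative* if $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$ for all $\theta\in\mathcal F$. By [15, Theorem 3.1], such a point is a global minimum if, and only if, there are numbers $\tilde u_i(\theta)\ge0$ with

$$f^0(x,\theta)+\sum_{i\notin\mathcal P^=(\theta^*)}\tilde u_i(\theta)f^i(x,\theta)\ge0,\qquad \theta\in\mathcal F,\ x\in F^=_*(\theta). \tag{2.3}$$

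On $\mathcal F$, (2.1) implies (2.3), since the omitted terms are nonpositive on $F_*^=(\theta)$.

We shall use the theorem of the alternative [7]: if the maximum of finitely many real convex functions is nonnegative on a convex set, then so is some convex combination of them.

PROPOSITION 2.2. *Assume that $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$ for every $\theta\in\mathcal F$, except possibly those $\theta\in\mathcal D$ for which $f^0(\cdot,\theta)>0$ on $F(\theta)$. Then $z^*$ is a global minimum if, and only if, (2.3) holds for some $\tilde u\ge0$.*

*Proof.* Sufficiency is clear. Let $z^*$ be a global minimum. At an excepted $\theta$, the function $\max_{0\le i\le m}f^i(\cdot,\theta)$ has a positive minimum $\gamma$. Hence $\nu\cdot G(\cdot,\theta)\ge\gamma$ for some $\nu\in R_+^{m+1}$. Evaluation at a point of $F(\theta)$ gives $\nu_0>0$, and we divide by $\nu_0$.

At any other $\theta\in\mathcal F$ we argue as in [15]. Some convex combination of $f^0$ and the $f^i$, $i\notin\mathcal P^=(\theta^*)$, is nonnegative on $F_*^=(\theta)$. The inclusion provides a point of $F(\theta)$ where all these $f^i$ are negative. So the weight of $f^0$ is positive, and we divide by it. ∎

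EXAMPLE 2.3. Suppose that the feasible set is compact and that $(P,\theta^*)$ satisfies Slater's condition. Then $z^*$ is never globally cooperative. Otherwise Slater's condition would hold at every $\theta\in\mathcal F$, and $\mathcal F$ would be both open and compact. This applies to the minimization of $x$ subject to $x^2+\theta^2\le b$, for every $b>0$.

## 3. Reduction to a Ball

In this section we show that, near a point of $\mathcal D$, it suffices to obtain (2.1) for $x$ in a fixed ball.

LEMMA 3.1. *Let $\theta_0\in\mathcal D$. There are a closed ball $K\subset\mathcal D$ centred at $\theta_0$, a number $R>0$, and a map $\mu(\theta,a,\tau)\in R^{m+1}$, linear in $(a,\tau)\in R^n\times R$ with coefficients continuous in $\theta\in K$, such that for $|a|\le\tau$*

$$\mu(\theta,a,\tau)\ge0,\qquad \mu(\theta,a,\tau)\cdot G(x,\theta)\ge a\cdot x-R\tau\quad\text{for all }x\in R^n. \tag{3.1}$$

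*For data of class $C^k$, $2\le k\le\infty$, the coefficients are of class $C^{k-1}$.*

*Proof.* The convex function $h=\max_{0\le i\le m}f^i(\cdot,\theta_0)$ tends to infinity, so $h(x)-\alpha|x|$ is bounded below for some $\alpha>0$. Choose a simplex with $0$ in its interior and vertices $q_0,\dots,q_n$ of norm less than $\alpha$. Each function $h(x)-q_j\cdot x$ has a minimizer $x_j$. By the formula for the subdifferential of a maximum, $q_j$ is a subgradient at $x_j$ of $\psi_j(\cdot,\theta_0)$, where $\psi_j=\nu^j\cdot G$ for some $\nu^j\in R_+^{m+1}$.

Let $x_j(\theta)$ minimize the strongly convex function

$$\psi_j(x,\theta)-q_j\cdot x+\tfrac12|x-x_j|^2.$$

Then $x_j(\theta_0)=x_j$ and $x_j(\cdot)$ is continuous. For $C^k$ data it is $C^{k-1}$, by the implicit function theorem. The vector $q_j(\theta)=q_j+x_j-x_j(\theta)$ is a subgradient of $\psi_j(\cdot,\theta)$ at $x_j(\theta)$.

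Hence there are a small ball $K$ and constants $M,\varepsilon>0$ with two properties for $\theta\in K$. First, $\psi_j(x,\theta)\ge q_j(\theta)\cdot x-M$ for all $x$. Second, the simplex with vertices $q_j(\theta)$ contains the ball $|q|\le\varepsilon$. The equations

$$\sum_j\beta_jq_j(\theta)=a,\qquad\sum_j\beta_j=\tau/\varepsilon$$

have a unique solution, which is nonnegative when $|a|\le\tau$. Take $\mu=\sum_j\beta_j\nu^j$ and $R=M/\varepsilon$. ∎

LEMMA 3.2. *With the notation of Lemma 3.1, let $X=\{x:|x|\le4R\}$, and let $K'\subset K$ be a closed ball centred at $\theta_0$. Suppose that $u:K'\to R^m_+$ is continuous and that*

$$\varphi(x,\theta)=f^0(x,\theta)+u(\theta)\cdot g(x,\theta)\ge0\quad\text{on }X\times K'.$$

*(a) There is a continuous multiplier function on $K'$.*

*(b) If the data are $C^2$ and $u$ is Lipschitz, there is a Lipschitz one.*

*(c) If the data are $C^\infty$, $u$ is constant and $\varphi>0$ on $X\times K'$, there is a $C^\infty$ multiplier function near $\theta_0$.*

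*Proof.* (a) Put $\rho=2R$, $s(\theta)=\min_{|x|\le\rho}\varphi(x,\theta)$ and $t=s/\rho^2$. Where $s=0$, set $a=0$. Where $s>0$, let $\xi$ minimize $\varphi+\frac t2|x|^2$ over $X$, and set $a=t\xi$. Then

$$\tfrac t2|\xi|^2\le\min_{|x|\le\rho}\varphi+\tfrac s2<2s, \tag{3.2}$$

so $|\xi|<2\rho$. Thus $\xi$ is interior to $X$, and $-a$ is a subgradient of $\varphi(\cdot,\theta)$ at $\xi$. For every $x\in R^n$ it follows that

$$\varphi(x,\theta)+a\cdot x\ge\varphi(\xi,\theta)+t|\xi|^2\ge s. \tag{3.3}$$

The last inequality holds because $\varphi(\xi,\theta)\ge s$ if $|\xi|\le\rho$, and $t|\xi|^2\ge s$ otherwise.

Where $s=0$, the convex function $\varphi(\cdot,\theta)$ has a local minimum equal to zero, so again $\varphi+a\cdot x\ge s$ on $R^n$. In both cases $|a|\le s/R$. The function $a$ is continuous where $s>0$, and this bound makes it continuous on $K'$.

Let $\mu=\mu(\theta,a,s/R)$. By (3.1), $\varphi+\mu\cdot G\ge0$ on $R^n\times K'$. Therefore

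$$\tilde u=\frac{u+(\mu_1,\dots,\mu_m)}{1+\mu_0}$$

is a continuous multiplier function.

(b) Now $s$ is Lipschitz, and it suffices to prove the same for $a$. Use primes for values at $\theta'$. If $s'=0$, then $|a-a'|\le|s-s'|/R$, and similarly if $s=0$. If $s,s'>0$, strong monotonicity of $x\mapsto\nabla_x\varphi(x,\theta)+tx$ gives

$$t|\xi-\xi'|\le|\nabla_x\varphi(\xi',\theta)-\nabla_x\varphi(\xi',\theta')|+|t-t'||\xi'|\le C|\theta-\theta'|.$$

Since $|a-a'|\le t|\xi-\xi'|+|t-t'||\xi'|$, the claim follows.

(c) Near $\theta_0$ replace $s(\theta)$ by a constant $s$ with $s\le\min_{|x|\le\rho}\varphi<3s/2$. Both (3.2) and (3.3) remain valid, and $\xi$ is $C^\infty$ by the implicit function theorem. ∎

*Remark.* Condition (2.1) is preserved by convex combinations of multipliers. Thus local multiplier functions can be glued by a smooth, locally finite partition of unity on $\mathcal D$. This preserves continuity, the local Lipschitz property and smoothness.

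## 4. Continuous and Lipschitz Multiplier Functions

The next definition asks for an approximate multiplier, tested only on small perturbations $y\in R^m$ of the right-hand side.

DEFINITION 4.1. A continuous map $\lambda:\mathcal D\to R^m$ is a *first-order support* for $z^*$ if, for every compact $Q\subset R^n\times\mathcal D$ and every $\varepsilon>0$, there is $\delta>0$ such that

$$f^0(z)+\lambda(\theta)\cdot y\ge-\varepsilon|y|\qquad\text{whenever } z\in Q,\ g(z)\le y,\ |y|\le\delta. \tag{4.1}$$

It is a *second-order support* if it is locally Lipschitz and, for every such $Q$, there are $r,\delta>0$ for which (4.1) holds with $-r|y|^2$ in place of $-\varepsilon|y|$.

In the next two lemmas $X\subset R^n$ and $K\subset R^p$ are closed balls and $\lambda:K\to R^m$ is continuous. The function $\Omega:R^m\to R_+$ is strictly convex and $C^1$, with $\Omega(0)=0$ and $\Omega(y)/|y|\to\infty$ as $|y|\to\infty$. We assume that

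$$f^0(x,\theta)+\lambda(\theta)\cdot y+\Omega(y)\ge0\qquad\text{for }x\in X,\ \theta\in K,\ y\ge g(x,\theta), \tag{4.2}$$

and we define

$$\sigma(\theta)=\min\{f^0(x,\theta)+\lambda(\theta)\cdot y+2\Omega(y):\ x\in X,\ y\ge g(x,\theta)\}. \tag{4.3}$$

The first lemma performs one step of the method of multipliers.

LEMMA 4.2. *The minimum in (4.3) is attained, and the $y$-component $y(\theta)$ of a minimizer is unique. The functions $\sigma$ and $u(\theta)=\lambda(\theta)+2\nabla\Omega(y(\theta))$ are continuous, $u\ge0$, and*

$$f^0(x,\theta)+u(\theta)\cdot g(x,\theta)\ge\sigma(\theta)\ge\Omega(y(\theta))\qquad\text{on }X\times K. \tag{4.4}$$

*Proof.* Write $y=g(x,\theta)+s$ with $s\ge0$. The objective in (4.3) is continuous and tends to infinity with $|s|$, uniformly on $X\times K$. So minimizers exist, they depend upper semicontinuously on $\theta$, and $\sigma$ is continuous. In the variables $(x,y)$ the problem is convex, and its objective is strictly convex in $y$. Hence $y(\theta)$ is unique, and therefore continuous.

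A minimizer $(x_\theta,y(\theta))$ also minimizes $f^0(x,\theta)+u(\theta)\cdot y$ over the same convex set. Since $y$ can be increased freely, $u(\theta)\ge0$. Taking $y=g(x,\theta)$ and using $\nabla\Omega(y)\cdot y\ge\Omega(y)$, we get

$$f^0(x,\theta)+u(\theta)\cdot g(x,\theta)\ge f^0(x_\theta,\theta)+u(\theta)\cdot y(\theta)\ge\sigma(\theta).$$

The last inequality in (4.4) follows from (4.2). ∎

Lemma 4.2 gives only continuity of $u$. However, (4.4) leaves the slack $\sigma$, which we can use to average $u$ over balls of radius proportional to $\sqrt\sigma$.

LEMMA 4.3. *Suppose that the data are $C^2$, $\lambda$ is Lipschitz and $\Omega(y)=r|y|^2$. Then, on a smaller ball $K_1$ concentric with $K$, there is a Lipschitz map $\hat u\ge0$ such that $f^0+\hat u\cdot g\ge0$ on $X\times K_1$.*

*Proof.* Let $K$ have radius $3\kappa$, and let $K_j$ be the concentric ball of radius $j\kappa$. Put $d=\sqrt\sigma$. Constants $C$ are independent of the points considered and of the number $\varepsilon$ introduced below. By (4.4),

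$$|y(\theta)|\le Cd(\theta),\qquad|u(\theta)-\lambda(\theta)|\le Cd(\theta). \tag{4.5}$$

*Step 1: $d$ is Lipschitz on $K_2$.* Fix $\theta\in K_2$ and write $d=d(\theta)$. For $|h|\le\kappa$ put

$$y_h=y(\theta)+g(x_\theta,\theta+h)-g(x_\theta,\theta).$$

The pair $(x_\theta,y_h)$ is admissible in (4.3) at $\theta+h$, and $|y_h|\le C(d+|h|)$. The function

$$h\mapsto f^0(x_\theta,\theta+h)+\lambda(\theta)\cdot y_h+2r|y_h|^2$$

equals $d^2$ at $0$, and its second derivatives are bounded by $C$. Let $\pi$ be its gradient at $0$. Replacing $\lambda(\theta)$ by $\lambda(\theta+h)$ changes its value by at most $C|h||y_h|$. Hence

$$0\le\sigma(\theta+h)\le d^2+\pi\cdot h+C(d|h|+|h|^2). \tag{4.6}$$

Taking $h$ of length $t\in(0,\kappa]$ opposite to $\pi$ gives $|\pi|\le d^2/t+C(d+t)$. If $d>0$, choose $t=\kappa d/(1+\max_Kd)$. If $d=0$, let $t\to0$. In both cases $|\pi|\le Cd$, and (4.6) yields $\sigma(\theta+h)\le(d+C|h|)^2$. By symmetry, $d$ is Lipschitz on $K_2$, with a constant that we call $\ell$.

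*Step 2: averaging.* Let $\chi$ be a smooth, even probability density supported in the unit ball of $R^p$. Let $0<\varepsilon\le1$ satisfy $\varepsilon\ell\le1/2$ and $\varepsilon\max_Kd<\kappa$. For $\theta\in K_1$ define

$$\hat u(\theta)=\int u\big(\theta+\varepsilon d(\theta)\eta\big)\chi(\eta)\,d\eta\ \ge0.$$

Write $d=d(\theta)$. If $|\theta'-\theta|\le\varepsilon d$, then Step 1 and (4.5) give

$$d/2\le d(\theta')\le2d,\qquad|u(\theta')-\lambda(\theta)|\le Cd. \tag{4.7}$$

Fix $x\in X$ and put $\psi(\theta')=f^0(x,\theta')+\lambda(\theta)\cdot g(x,\theta')$. By (4.4), (4.7) and Taylor's formula,

$$\begin{aligned}
d^2/4&\le\psi(\theta')+(u(\theta')-\lambda(\theta))\cdot g(x,\theta')\\
&\le f^0(x,\theta)+u(\theta')\cdot g(x,\theta)+\nabla\psi(\theta)\cdot(\theta'-\theta)+C\varepsilon d^2.
\end{aligned}$$

Set $\theta'=\theta+\varepsilon d\eta$ and integrate against $\chi$. The gradient term disappears because $\chi$ is even. We obtain

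$$f^0(x,\theta)+\hat u(\theta)\cdot g(x,\theta)\ge(\tfrac14-C\varepsilon)d^2.$$

Now fix $\varepsilon$ so small that the right-hand side is nonnegative.

*Step 3: $\hat u$ is Lipschitz.* Where $d>0$ we have $\hat u(\theta)=W(\theta,\varepsilon d(\theta))$, with

$$W(\theta,\delta)=\int u(\theta')\,\delta^{-p}\chi\big((\theta'-\theta)/\delta\big)\,d\theta'.$$

The function $W$ is $C^1$ for $\delta>0$. The first derivatives of its kernel in $(\theta,\delta)$ are supported in $|\theta'-\theta|\le\delta$, have integral zero, and have $L^1$ norm at most $C/\delta$. After differentiating, we may therefore subtract $\lambda(\theta)$ from $u(\theta')$. By (4.7), $|\nabla W|\le C/\varepsilon$ at $\delta=\varepsilon d(\theta)$. So $\hat u$ is Lipschitz, with a uniform constant, on every segment in $K_1$ along which $d>0$.

If instead $d$ vanishes somewhere on the segment $[\theta,\theta']$, then $d(\theta)+d(\theta')\le\ell|\theta-\theta'|$. Since $|\hat u-\lambda|\le Cd$ by (4.7), we again have $|\hat u(\theta)-\hat u(\theta')|\le C|\theta-\theta'|$. ∎

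THEOREM 4.4. *Let $z^*$ be a feasible point of a PCP.*

*(a) There is a continuous multiplier function on $\mathcal D$ if, and only if, there is a first-order support.*

*(b) For $C^2$ data, there is a locally Lipschitz multiplier function on $\mathcal D$ if, and only if, there is a second-order support.*

*Proof.* (Necessity:) If $g(z)\le y$, then $f^0(z)+\tilde u(\theta)\cdot y\ge f^0(z)+\tilde u(\theta)\cdot g(z)\ge0$. So $\tilde u$ is itself a support.

(Sufficiency:) Fix $\theta_0\in\mathcal D$, take $K$ and $X$ from Lemmas 3.1 and 3.2, and put $Q=X\times K$. On $Q$ we have $f^0+\lambda\cdot y\ge-C(1+|y|)$ for all $y$.

In case (b), this bound and Definition 4.1 give (4.2) with $\Omega(y)=r|y|^2$, after $r$ is enlarged. Lemmas 4.3 and 3.2(b) then provide a Lipschitz multiplier function near $\theta_0$.

In case (a), let $e(t)$ be the least nonnegative number such that

$$f^0(z)+\lambda(\theta)\cdot y\ge-e(t)|y|\qquad\text{for }z\in Q,\ g(z)\le y,\ |y|\le t.$$

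The function $e$ is bounded and nondecreasing, and $e(t)\to0$ as $t\to0$. The function $e_1(t)=t+\int_1^2e(ts)\,ds$ is continuous and strictly increasing, vanishes at $0$, and dominates both $t$ and $e(t)$. Thus

$$\Omega(y)=\int_0^{2|y|}e_1(t)\,dt$$

has the properties required before Lemma 4.2. Since $\Omega(y)\ge|y|e(|y|)$, condition (4.2) holds. Lemmas 4.2 and 3.2(a) provide a continuous multiplier function near $\theta_0$.

In both cases a partition of unity completes the proof. ∎

To apply the theorem we need a standard device. Let the data be $C^k$, $k\ge1$, and let $\bar z$ be a feasible point at which the gradients in $z$ of the active constraints are independent. The implicit function theorem gives a $C^k$ map $\zeta(z,h)$ near $(\bar z,0)\in R^N\times R^m$ such that $\zeta(z,0)=z$ and $f^i(\zeta(z,h))=f^i(z)+h_i$ for the indices active at $\bar z$. The other constraints are slack at $\bar z$. Hence, for $z$ near $\bar z$ and small $y,h$,

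$$g(z)\le y\quad\Longrightarrow\quad g(\zeta(z,h))\le y+h. \tag{4.8}$$

If $\bar z$ is a global minimum, its KKT multiplier $u(\bar z)$ is unique and $\nabla_h(f\circ\zeta)(\bar z,0)=-u(\bar z)$.

COROLLARY 4.5. *Let the data be $C^1$ and level-bounded, and let $z^*$ be a global minimum. Assume that the gradients in $z$ of the active constraints are independent at every global minimum. Then a continuous multiplier function on $R^p$ exists if, and only if, global minima with the same $\theta$ have the same KKT multiplier.*

*Proof.* (Necessity:) At a global minimum $\bar z=(\bar x,\bar\theta)$, apply (2.1) at $\zeta(\bar z,h)$. By (4.8) and continuity of $\tilde u$,

$$0\le(\tilde u(\bar\theta)-u(\bar z))\cdot h+o(|h|).$$

Hence $u(\bar z)=\tilde u(\bar\theta)$.

(Sufficiency:) By independence of the gradients, $u(\cdot)$ is continuous on the compact set of global minima. It therefore defines a continuous function of $\theta$ on the projection of that set. Extend this function to a continuous map $\lambda$ on $R^p$.

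If $\lambda$ is not a first-order support, there are $\varepsilon>0$, $z^k\to\bar z$ and $y^k\to0$ with $g(z^k)\le y^k$ and

$$f^0(z^k)+\lambda(\theta^k)\cdot y^k<-\varepsilon|y^k|.$$

Then $y^k\ne0$, the point $\bar z$ is a global minimum, and $\lambda(\theta^k)\to u(\bar z)$. By (4.8), $\zeta(z^k,-y^k)$ is feasible for large $k$. So

$$0\le f^0(\zeta(z^k,-y^k))=f^0(z^k)+u(\bar z)\cdot y^k+o(|y^k|),$$

a contradiction. Theorem 4.4(a) now applies. ∎

## 5. Characterizing Global Optimality

We can now prove the main result.

THEOREM 5.1. *For every PCP there is a set $E\subset R^m$ of Lebesgue measure zero such that the following hold for each $b\notin E$ and each feasible point $z^*$ of $(P_b)$.*

*(a) The point $z^*$ is a global minimum of $(P_b)$ if, and only if, there is a function $\tilde u:\mathcal F\cup\mathcal D\to R^m_+$, continuous on $\mathcal D$, that satisfies the saddle-point inequalities (2.2) for $(P_b)$ with $\Theta=\mathcal F\cup\mathcal D$.*

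*(b) If the data are polynomial, or of class $C^N$ and level-bounded, then "continuous" can be replaced by "locally Lipschitz". For polynomial data, $E$ can be taken within the zero set of a nonzero polynomial.*

*Proof.* (Sufficiency:) This was noted after (2.2).

(Necessity in (a):) Let $V(b)\in[-\infty,\infty]$ be the optimal value of $(P_b)$. The real function $\arctan V$ is nonincreasing in each coordinate. By [2], every such function is Fréchet differentiable almost everywhere. Let $E$ be the set where it is not.

Let $b\notin E$ and let $z^*$ be a global minimum. We translate so that $b=0$. Since $V(0)=f(z^*)$ is finite, $V$ is finite near $0$ and differentiable at $0$. If $g(z)\le y$, then $f(z)\ge V(y)$. Hence the constant $\lambda=-\nabla V(0)$ is a first-order support, and Theorem 4.4(a) defines $\tilde u$ on $\mathcal D$.

It remains to define $\tilde u$ at $\theta\in\mathcal F\setminus\mathcal D$. Choose $\kappa,\delta>0$ with $V(t,\dots,t)\ge V(0)-\kappa t$ for $0\le t\le\delta$. Suppress $\theta$, fix $x_0\in F(\theta)$, and put

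$$\gamma(x)=\max\{0,f^1(x),\dots,f^m(x)\}.$$

If $\gamma(x)\le\delta$, then $f^0(x)\ge-\kappa\gamma(x)$. If $\gamma(x)>\delta$, let $t=\delta/\gamma(x)$ and $x'=(1-t)x_0+tx$. Then $\gamma(x')\le\delta$ and, since $f^0(x_0)\ge0$,

$$-\kappa\delta\le f^0(x')\le f^0(x_0)+tf^0(x).$$

In both cases $f^0(x)+M\gamma(x)\ge0$, where $M=\kappa+f^0(x_0)/\delta$. Thus the maximum of the convex functions $f^0$ and $f^0+Mf^i$, $i\in\mathcal P$, is nonnegative on $R^n$. The theorem of the alternative gives $\tilde u(\theta)$.

(Necessity in (b):) It suffices to show that, outside a set of the stated kind, finiteness of $V(b)$ implies

$$V(b+y)=V(b)-\lambda\cdot y+O(|y|^2)\qquad(y\to0) \tag{5.1}$$

for some $\lambda$. Indeed, this $\lambda$ is then a second-order support, and we repeat the proof above with Theorem 4.4(b).

For polynomial data, $V$ is semialgebraic. By $C^2$ cell decomposition [5], outside a semialgebraic set of dimension less than $m$ it is locally either infinite or of class $C^2$. Such a set lies in the zero set of a nonzero polynomial. This gives (5.1).

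Now let the data be $C^N$ and level-bounded; note that $N\ge2$. By Sard's theorem [13], the critical values of each map $(f^i)_{i\in I}$, $\emptyset\ne I\subset\mathcal P$, form a null set. So, for $b$ outside a null set $S$, the active gradients are independent at all feasible points of $(P_b)$.

Take a point outside $S$ where $V$ is finite, and translate it to $0$. Cover the compact set of global minima by finitely many open sets on which maps $\zeta$ as in (4.8) are defined and have bounded second derivatives. By (4.8), $\limsup_{y\to0}V(y)\le V(0)$. Level-boundedness then shows that, for small $y$, the program $(P_y)$ has a global minimum $z_y$ in one of these sets. Applying (4.8) at $z_y$ gives

$$V(y')\le f(\zeta(z_y,y'-y))\le V(y)+\pi_y\cdot(y'-y)+C|y'-y|^2$$

for all $y,y'$ in a small ball $B$ about $0$. Here $\pi_y\in R^m$, and $C$ is independent of $y$ and $y'$.

Thus $V-C|\cdot|^2$ has a supergradient at every point of $B$, and is concave there. By Alexandrov's theorem [6], it has a second-order expansion almost everywhere in $B$. Countably many such balls cover the points outside $S$ where $V$ is finite. Hence (5.1) holds at almost every such point. ∎

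The exceptional set cannot be omitted: the minimization of $x$ subject to $x^2\le b$ has no multiplier at $b=0$. The next three examples hold on open sets of right-hand sides, so enlarging $E$ cannot remove them. The first shows that (b) is sharp, even under cooperation.

EXAMPLE 5.2. Identify $R^2$ with the complex plane, with $\langle a,a'\rangle=\operatorname{Re}(\bar aa')$. Let $x=(v,w)$ and $\theta=(\xi,\eta)$ be pairs of complex numbers, and put $\Gamma=\eta+w+v\xi$. Consider

$$\begin{aligned}
\text{Min }\ &f=|w|^2+|\xi|^2-\langle v,\xi^2\rangle-|\eta|^2-2\langle\eta,w+v\xi\rangle\\
\text{s.t. }\ &\operatorname{Re}\Gamma\le b_1,\quad\operatorname{Im}\Gamma\le b_2,\quad-\operatorname{Re}\Gamma\le b_3,\quad-\operatorname{Im}\Gamma\le b_4,\quad|v|^2\le b_5,
\end{aligned}$$

where $|b_3|<b_1$, $|b_4|<b_2$ and $b_5>1$. This is a PCP with polynomial data of degree at most three. Every frozen program satisfies Slater's condition, so all feasible points are globally cooperative. We have

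$$f+|\Gamma|^2=|w|^2+|w+v\xi|^2+|\xi|^2-\langle v,\xi^2\rangle\ge\big(\tfrac12|v|^2+1-|v|\big)|\xi|^2\ge\tfrac12|\xi|^2.$$

Upper bounds on the data therefore bound $v$ and $\Gamma$, then $\xi$, $w$ and $\eta$. So the data are level-bounded. With $\beta=b_1+ib_2$, the optimal value is $-|\beta|^2$, attained exactly when $w=\xi=0$, $\eta=\beta$ and $|v|^2\le b_5$.

We claim that no multiplier function is differentiable at $\theta^*=(0,\beta)$. Given one, put

$$U(\xi)=\tilde u_1(\xi,\beta)+i\tilde u_2(\xi,\beta)-2\beta.$$

For $\eta=\beta$, $|v|^2\le b_5$ and small $w,\xi$, the last three constraints hold. Dropping their terms from (2.1) gives

$$|w|^2+|\xi|^2-\langle v,\xi^2\rangle+\langle U(\xi),w+v\xi\rangle\ge0.$$

Taking $\xi=0$ shows that $U(0)=0$. Taking $w=0$ and minimizing over $v$ gives

$$\sqrt{b_5}\,|U(\xi)\bar\xi-\xi^2|\le|\xi|^2.$$

Suppose that $U(\xi)=\alpha\xi+\gamma\bar\xi+o(|\xi|)$. Put $\xi=te^{i\phi}$, divide by $t^2$ and let $t\to0$. Then

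$$|\alpha+\gamma e^{-2i\phi}-e^{2i\phi}|\le b_5^{-1/2}<1\quad\text{for all }\phi.$$

This is impossible, because the mean square of the left-hand side is $|\alpha|^2+|\gamma|^2+1$.

EXAMPLE 5.3. For continuous data no modulus of continuity can be prescribed in (a). Let $\alpha:R\to R$ be continuous, with $\alpha(0)=0$ and $\alpha(\xi)\ge2|\xi|$. With $x\in R$, $\theta=(\xi,\eta)\in R^2$ and $|b_2|<b_1$, consider

$$\text{Min }\ 2(x-\alpha(\xi))^2+\xi^2-(x+\eta)^2\quad\text{s.t.}\quad x+\eta\le b_1,\quad-x-\eta\le b_2.$$

This is a level-bounded PCP with optimal value $-b_1^2$. For $U(\xi)=\tilde u_1(\xi,b_1)-2b_1$ and small $x$, (2.1) gives

$$2(x-\alpha(\xi))^2+\xi^2-x^2+U(\xi)x\ge0.$$

Hence $U(0)=0$, while $x=\alpha(\xi)$ yields $U(\xi)\ge\frac34\alpha(\xi)$ for small $\xi\ne0$. The function $\alpha$ may tend to zero arbitrarily slowly.

EXAMPLE 5.4. Continuity cannot be extended from $\mathcal D$ to $\mathcal F$. Minimize $\theta_1^2x$ subject to $-(\theta_1^2+\theta_2^2)x\le b$, where $b>0$. The optimal value $-b$ is attained. For $\theta\ne0$, (2.1) forces $\tilde u(\theta)=\theta_1^2/(\theta_1^2+\theta_2^2)$. This has no limit at the point $0\in\mathcal F\setminus\mathcal D$.

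## 6. Smooth Multiplier Functions

The obstruction in Example 5.2 disappears when the objective is also perturbed.

THEOREM 6.1. *Let the data be $C^\infty$, and let all the sets $\{z:g(z)\le b\}$ be bounded. For almost every $b$, and then for almost every $c\in R^N$, the following holds for $(P_b)$ with the objective $f(z)+c\cdot z$: a feasible point is a global minimum if, and only if, it has a $C^\infty$ multiplier function on $R^p$.*

*Proof.* Only necessity needs proof. By [14], for almost every $(c,b)$ each local minimum satisfies the KKT conditions with strict complementarity and the second-order sufficient condition. For each feasible $b$, the optimal value is a finite concave function of $c$, and every global minimum is a supergradient of it. So the global minimum is unique for almost every $c$. Fix a pair with both properties and absorb it into the data. Note that $\mathcal D=R^p$.

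Let $I$ be the active set and $\bar u$ the KKT multiplier at the global minimum $z^*$. For large $r$, the function

$$A=f^0+\sum_{i\in I}\big(\bar u_if^i+r(f^i)^2\big)$$

has zero value, zero gradient and a positive definite Hessian at $z^*$. Near $\theta^*$, the equation $\nabla_xA(x,\theta)=0$ defines a $C^\infty$ function $x(\theta)$ with $x(\theta^*)=x^*$. Put $u_i(\theta)=\bar u_i+2rf^i(x(\theta),\theta)>0$ for $i\in I$, and $u_i=0$ otherwise. The convex function $f^0(\cdot,\theta)+u(\theta)\cdot g(\cdot,\theta)$ is stationary at $x(\theta)$, where its value is at least $A(x(\theta),\theta)\ge0$. So $u$ is a multiplier function near $\theta^*$.

Let $\theta_0\ne\theta^*$, and let $X$ be the corresponding ball of Lemma 3.2. By uniqueness of $z^*$, the function $\max_{0\le i\le m}f^i(\cdot,\theta_0)$ has a positive minimum on $X$. Hence some combination $\nu\cdot G(\cdot,\theta_0)$, $\nu\ge0$, is positive on $X$. Increase $\nu_0$ slightly and divide by it. The resulting constant multiplier satisfies the hypothesis of Lemma 3.2(c) on a small ball about $\theta_0$. A partition of unity finishes the proof. ∎

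## 7. Zermelo's Problem

The navigation problem of [15, Section 8] is

$$\text{Min } t\quad\text{s.t.}\quad f^1(t,\theta)=(2t+t\cos\theta-5)^2+(t\sin\theta-1)^2-1\le0.$$

Cooperation fails at the boundary of $\mathcal F$. The multiplier function used in [15] is unbounded near that boundary, and a separate limiting argument is needed there. The singularity is avoidable, because (2.1) only has to certify the global optimal value, and not the optimal value of each frozen program. In fact a constant multiplier works.

Put

$$D(t)=\sqrt{(5-2t)^2+1}-t,\qquad t^*=\frac{11-\sqrt{46}}3,\qquad u^*=\frac{1+t^*}{2\sqrt{46}}\approx0.177.$$

Then $D(t^*)=1$ and $1+2u^*D'(t^*)=0$. So the convex function $t+u^*(\max\{D(t),0\}^2-1)$ has minimum value $t^*$.

For $t\ge0$ the triangle inequality gives $f^1\ge\max\{D(t),0\}^2-1$. At $t=t^*$ equality holds for a suitable angle, so $t^*$ is a feasible time. For $t<0$ we have $f^1\ge24+10|t|$, and hence $t+u^*f^1\ge24u^*>t^*$. Therefore

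$$t+u^*f^1(t,\theta)\ge t^*\qquad\text{for all }(t,\theta)\in R^2.$$

This one inequality proves that $t^*\approx1.406$ is globally optimal.
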